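# Near-Linear Scaling Laws for Disturbance Propagation in Cyclic Pathways with Curved Rate Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a negative feedback loop of $n$ stages in which the nonlinear outflow of each stage drives the next. Each stage receives independent white noise of amplitude $\sigma\le1$. For identical linear stages of unit rate and unit gain, the total steady-state variance is $\sigma^2n^2/4$. We show that curvature of the rate laws destroys this quadratic law. For S-shaped rate laws with a common linearization and orientation, a nondegenerate cubic term and suitable power-type tails, the total variance at unit gain is $\min\{\sigma^2n^2,\sigma n\}$ up to powers of $\log(n/\sigma)$. This class contains rate laws whose slope is uniformly as close to one as desired. For sector-bounded rate laws at unit gain, growth of order at least $\sigma^2n\log n$ is unavoidable. We also treat weak noise and identical analytic stages whose round-trip time depends on amplitude, such as Michaelis–Menten stages. At unit gain, all states then stay below a power of $\sigma$ with high probability, for sizes and times up to $\exp(\sigma^{-1/6})$.

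## I. Introduction

Negative feedback around a chain of reactions is a basic motif of biochemical regulation, and its stability theory is well developed. The secant condition guarantees local stability [2]. It also gives global stability under sector conditions [3], and it has several input–output versions [4], [5], [6]. Much less is known about how noise accumulates in a long loop. Siami and Motee [1] called for a performance analysis of linear and nonlinear cyclic networks. They showed that the total variance of a loop of identical linear stages near the secant threshold is of order $n^2$.

Each state in such a loop has variance of order $n$. At a fixed noise level, a long loop therefore leaves the region where its linearization can be trusted, and the quadratic law does not determine how the nonlinear network behaves. Passivity does not settle the question either. For rate laws with slopes bounded above and below, Itô's formula applied to the storage function of [3] gives only $\mathcal O(n^3)$ at unit gain.

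In this paper, we find the scaling law, up to logarithmic factors, for a class of nonlinear conversion pathways. These are loops in which the same rate law governs the loss from one stage and the supply to the next. We first prove a deterministic bound for disturbed cascades (Theorem 1) and transfer it to noisy loops (Theorem 2). Three results follow.

- For S-shaped rate laws satisfying Assumption 2, which may differ from stage to stage, the total variance at unit gain is $\min\{\sigma^2n^2,\sigma n\}$ up to logarithmic factors (Theorem 3). The quadratic law thus ends near $n=1/\sigma$. Beyond that size the variance is nearly linear in $n$, and it scales with the amplitude of the noise rather than its power.
- At unit gain, no network with uniformly sector-bounded rate laws keeps the variance per stage bounded as $n$ grows (Theorem 4).
- For identical analytic stages and weak noise, a local nondegeneracy condition gives a finite-horizon bound on all states that depends only logarithmically on $n$ (Corollary 1).

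Informally, signals of different amplitude travel around the loop at different speeds. Long waves steepen into fronts, and the fronts dissipate them. For a continuum conservation law with quadratic flux, Hwa and Kardar [7] predicted by renormalization that white forcing produces no power-law growth in one dimension. The closest rigorous results that we know concern minimizing curves in a Brownian potential [8], [9], which correspond formally to the inviscid Burgers equation, and logarithmic bounds for the Kuramoto–Sivashinsky equation [10], [11]. These works exploit a convex flux. That structure is absent here, because negative feedback turns a convex rate law into a concave one on the next lap.

Our proof borrows three ideas. The first is Oleinik's one-sided slope estimate, whose discrete convex version appears in [12]. The second is scale-by-scale comparison, as in [8]. The third is to write white noise as the divergence of a field of logarithmic size, as in optimal matching [13]. A key step here is a slope estimate that allows the curvature to change sign along the chain.

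Throughout, $u_+=\max\{u,0\}$, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_\infty$ is the supremum over time. Expectation and probability are $\mathbf E$ and $\mathbf P$. The letters $c,C$ denote positive constants that may change from line to line and never depend on $n$, $\sigma$, $\gamma$ or time. We write $f\asymp g$ when $cg\le f\le Cg$.

## II. Problem Formulation

Let $n\ge2$, $0<\sigma\le1$ and $\gamma>0$. We consider the network

$$
dx_i=(\gamma^{-1}y_{i-1}-y_i)\,dt+\sigma\,dW_i,\qquad y_i=\varphi_i(x_i),\qquad y_0=-y_n, \tag{1}
$$

for $i=1,\dots,n$, with $x(0)=0$. The $W_i$ are independent standard Brownian motions. Each rate law $\varphi_i:\mathbb R\to\mathbb R$ is locally Lipschitz and strictly increasing, with $\varphi_i(0)=0$. We write $\Psi_i=\varphi_i^{-1}$ and $Y(t)=\max_i|y_i(t)|$. The secant condition for (1) is $\gamma>\cos(\pi/n)$, and *unit gain* means $\gamma=1$.

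**Definition 1.** The performance measure of (1) is

$$
\rho:=\limsup_{T\to\infty}\frac1T\int_0^T\mathbf E\|x(t)\|^2\,dt .
$$

This is the steady-state variance used in [1] whenever the latter exists. For $\varphi_i(x)=x$ and $\gamma=1$, [1, Theorem 2] gives $\rho=\sigma^2n^2/4$. Our goal is to find what replaces this value when the $\varphi_i$ are nonlinear. We use three elementary devices.

*Unfolding.* Extend all quantities to $i\in\mathbb Z$ by

$$
x_{i+n}=-x_i,\quad y_{i+n}=-y_i,\quad W_{i+n}=-W_i,\quad \Psi_{i+n}(y)=-\Psi_i(-y).
$$

We also set $x=W=0$ for $t\le0$. The differential equation in (1) and the relation $x_i=\Psi_i(y_i)$ then hold for all $i\in\mathbb Z$ and for negative times as well.

*Rescaling.* For $L,\tau>0$, the variables $y/L$, $x/(\tau L)$ and $t/\tau$ satisfy (1) with the same $\gamma$ and with

$$
\tilde\Psi_i(y)=\frac{\Psi_i(Ly)}{\tau L},\qquad \tilde\sigma^2=\frac{\sigma^2}{\tau L^2}. \tag{2}
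$$

*Fourier modes.* On sequences with $u_{i+n}=-u_i$, the map $(\nabla u)_i=u_i-u_{i-1}$ is a real normal $n\times n$ matrix. Its eigenvalues are $\lambda_k=1-e^{-\mathrm i(2k+1)\pi/n}$ for $0\le k<n$, and its orthonormal eigenvectors have entries of modulus $n^{-1/2}$. With $d_k=|\lambda_k|=2\sin\frac{(2k+1)\pi}{2n}$, we have

$$
2\,\mathbf{Re}\,\lambda_k=d_k^2,\qquad d_k\ge\frac2n,\qquad \sum_k\frac1{d_k^2}=\frac{n^2}4,\qquad \frac{n\log(2n+1)}{2\pi}\le\sum_k\frac1{d_k}\le Cn\log n. \tag{3}
$$

## III. The Main Result

We begin with the open cascade

$$
\frac{d}{dt}\big[\psi_i(v_i)+f_i\big]=v_{i-1}-v_i,\qquad i=1,\dots,m, \tag{4}
$$

where $\psi_i\in C^1(\mathbb R)$ and $\Lambda^{-1}\le\psi_i'\le\Lambda$. The input $v_0$ and the disturbances $f_i$ are continuous on $\mathbb R$. The cascade starts from rest: at all sufficiently negative times, the $f_i$ vanish and $v_0,\dots,v_m$ equal one common constant. Each equation in (4) is a globally Lipschitz differential equation for the bracketed quantity, so the solution exists and is unique.

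**Definition 2.** A sequence $(\psi_i)$ is *$\mu$-curved* on a compact interval $J$, where $\mu>0$, if each $\psi_i$ is $C^2$ on $J$ and the following hold.

(a) There is a number $A$ such that $|\psi_i''|\le A$ on $J$ for all $i$, and $4\Lambda A^2|J|\le\mu$.

(b) For every $r\ge1$, every block of $r$ consecutive indices has a final segment $S$ such that

$$
\sum_{l\in S}\min_J\psi_l''\ge\mu r\qquad\text{or}\qquad\sum_{l\in S}\max_J\psi_l''\le-\mu r .
$$

Condition (b) holds if all $\psi_i''\ge\mu$. It also allows long convex and concave runs that almost cancel. Condition (a) asks that $J$ be short enough.

**Theorem 1.** *Suppose that $\psi_1,\dots,\psi_m$ is $\mu$-curved on $J$ and $\|f_i\|_\infty\le F$ for all $i$. Put*

$$
\delta=2\Lambda F+3\log_2(2m)\sqrt{F/\mu}.
$$

*If $v_0$ takes values in $[v_-,v_+]$ and $[v_--\delta,v_++\delta]\subset J$, then every $v_i$ takes values in $[v_--\delta,v_++\delta]$. If, in addition, $\int_s^t(v_0-M)\le G$ for all $s<t$, then*

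$$
\sup v_m\le M+2\sqrt{\frac{G}{\mu m}}+\delta . \tag{5}
$$

*Proof.* We repeatedly use the following fact. A $C^1$ function that is constant in the far past attains its maximum over $(-\infty,\bar t\,]$ at a point where its derivative is nonnegative.

*Step 1: comparison principles.* Suppose that $f_i=0$, so that $\psi_i'(v_i)\dot v_i=v_{i-1}-v_i$. Applying the fact to $\pm v_i$ gives

$$
\inf v_{i-1}\le v_i\le\sup v_{i-1}. \tag{6}
$$

Fix $h>0$. At a maximum of $\int_{t-h}^tv_i$ we have $v_i(t)\ge v_i(t-h)$, and so

$$
\int_{t-h}^t(v_{i-1}-v_i)=\psi_i(v_i(t))-\psi_i(v_i(t-h))\ge0 .
$$

Therefore

$$
\sup_t\int_{t-h}^tv_i\le\sup_t\int_{t-h}^tv_{i-1}. \tag{7}
$$

Next, let $v_i$ and $\hat v_i$ solve (4) with the same input and with disturbances $f_i$ and $\hat f_i$. The functions $D_i(t)=\int_{-\infty}^t(v_i-\hat v_i)$ satisfy

$$
D_{i-1}-D_i=\psi_i(v_i)-\psi_i(\hat v_i)+f_i-\hat f_i. \tag{8}
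$$

At a maximum of $D_i$ we have $v_i\ge\hat v_i$, and at a minimum we have the reverse. Hence

$$
\|D_i\|_\infty\le\|D_{i-1}\|_\infty+\|f_i-\hat f_i\|_\infty. \tag{9}
$$

*Step 2: a one-sided slope bound.* Consider $r$ consecutive undisturbed stages, relabeled $1,\dots,r$, whose input takes values in $J$. We claim that

$$
\dot v_r\le\frac2{\mu r}\ \text{ on }\mathbb R\qquad\text{or}\qquad\dot v_r\ge-\frac2{\mu r}\ \text{ on }\mathbb R. \tag{10}
$$

Replacing $v_l$ by $-v_l$ and $\psi_l$ by $-\psi_l(-\,\cdot)$ if necessary, assume that the first alternative in (b) holds. We may also assume that the input is $C^1$. Indeed, mollification keeps its values in $J$, and one-sided Lipschitz bounds survive locally uniform limits.

By (6), all $v_l$ take values in $J$. For $l\ge1$, the function $p_l=\dot v_l=(v_{l-1}-v_l)/\psi_l'(v_l)$ is $C^1$ and satisfies

$$
|p_l|\le\Lambda|J|,\qquad \psi_l'(v_l)\dot p_l+\psi_l''(v_l)p_l^2+p_l=p_{l-1}.
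$$

Fix $\bar t$, and put $Q_l=\max_{t\le\bar t}p_l\ge0$ and $\alpha_l=\min_J\psi_l''$. Condition (b) with $r=1$ gives $A\ge\mu$. Condition (a) then gives $|\alpha_l|Q_l\le1/4$ and $\alpha_l^2Q_l\le\mu/4$. Evaluating the last equation at a maximum of $p_l$ yields

$$
Q_{l-1}\ge Q_l(1+\alpha_lQ_l).
$$

If $Q_r=0$ there is nothing to prove. Otherwise all the $Q_l$ are positive, and

$$
\frac1{Q_l}-\frac1{Q_{l-1}}\ge\frac{\alpha_l}{1+\alpha_lQ_l}=\alpha_l-\frac{\alpha_l^2Q_l}{1+\alpha_lQ_l}\ge\alpha_l-\frac\mu3 .
$$

Summing over the final segment $S$ gives $1/Q_r\ge\mu r-\mu r/3$. Since $\bar t$ is arbitrary, (10) follows.

*Step 3: from averages to values.* Suppose that $\dot w\le Q$ on $\mathbb R$ or $\dot w\ge-Q$ on $\mathbb R$, and that $\int_s^t(w-M')\le G'$ for all $s<t$. If $w(t)=M'+z$ with $z>0$, then $w(t')-M'\ge z-Q|t'-t|$ for all $t'$ on one side of $t$. Integrating over an interval of length $z/Q$ gives $z^2/(2Q)\le G'$. Thus

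$$
\sup w\le M'+\sqrt{2G'Q}. \tag{11}
$$

*Step 4: removing the disturbances scale by scale.* We use induction on $i$. Assume that $v_0,\dots,v_{i-1}$ take values in $J$. For $1\le r\le i$, let $w_r$ be the signal at stage $i$ when $f_{i-r+1},\dots,f_i$ are replaced by zero. It is the output of $r$ undisturbed stages with input $v_{i-r}$, so it satisfies (10).

If $r\le r'\le\min\{2r,i\}$, then (9) gives $|\int_s^t(w_r-w_{r'})|\le2Fr$ for all $s<t$. Applying (11) with $M'=\sup w_{r'}$, we obtain

$$
\sup w_r\le\sup w_{r'}+\sqrt{8F/\mu}.
$$

The error does not depend on $r$, and at most $\log_2(2m)$ such steps lead from $r=1$ to $r=i$.

Comparing $v_i$ with $w_1$ in (8) and (9) gives $|\psi_i(v_i)-\psi_i(w_1)|\le2F$, so $|v_i-w_1|\le2\Lambda F$. We conclude that

$$
\sup v_i\le\sup w_i+\delta,
$$

and in the same way $\inf v_i\ge\inf w_i-\delta$. By (6), $w_i$ takes values in $[v_-,v_+]$. This completes the induction.

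Finally, take $i=m$. By (7), $\int_s^t(w_m-M)\le G$ for all $s<t$. Then (10) and (11) give $\sup w_m\le M+2\sqrt{G/(\mu m)}$, which proves (5). ∎

## IV. Cyclic Nonlinear Dynamical Networks

We now apply Theorem 1 to the unfolded loop. The next assumption concerns the rate laws near the level $|y|=1$. Other levels are reached through (2).

**Assumption 1.** There are $\Lambda\ge1$, $0<\eta\le1/4$ and $0<\mu\le\kappa\le\Lambda$ with the following properties. The sequence $(\Psi_i)_{i\in\mathbb Z}$ is defined and $\mu$-curved on $J=[1-2\eta,1+2\eta]$. For all $i\in\mathbb Z$, we have $\Psi_i(1)\le\Lambda$ and

$$
\Lambda^{-1}\le\Psi_i'\le\Lambda,\qquad|\Psi_i'-1|\le\kappa\qquad\text{on }J .
$$

Choose a large constant $C_0$ and then a small constant $c_0$, both depending only on $\Lambda$, and set

$$
m=\Big\lceil\frac{C_0n}{\mu\eta}\Big\rceil,\qquad T=C_0m,\qquad B=\frac{c_0\mu\eta^2}{\kappa\log^2m}.
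$$

In particular, $m\ge\max\{n,3\}$. Theorem 2 and its two lemmas hold for every $\sigma>0$, with constants depending only on $\Lambda$.

**Theorem 2.** *Suppose that Assumption 1 holds and*

$$
\gamma^{-1}\le1+c_0\mu\eta^2/n. \tag{12}
$$

*Then, for every $H>0$, the probability that $Y$ reaches $1$ by time $H$ is at most*

$$
Cn(H+1)\exp\Big(-\frac{c\,\mu^2\eta^4}{\kappa\,\sigma^2\log^5m}\Big). \tag{13}
$$

Call the noise *tame* on a time interval if there are continuous functions $a_i,b_i$ on that interval, with $a_{i+n}=-a_i$ and $b_{i+n}=-b_i$, such that

$$
\sigma\,dW_i=da_i+(b_i-b_{i-1})\,dt,\qquad|b_i|\le B,\qquad|a_i-b_i|\le\kappa B. \tag{14}
$$

**Lemma 1.** *On any fixed interval of length $H$, the noise is tame outside an event of probability at most (13). If the interval is $[0,H]$, the same bound holds for tameness on $(-\infty,H]$.*

*Proof.* Let $|\nabla|=(\nabla^{\mathrm T}\nabla)^{1/2}$ and $U=\nabla^{-1}|\nabla|$. The matrix $U$ is real and orthogonal, and it commutes with $\nabla$ and $|\nabla|$. Starting from $a=0$ at the first nonnegative time of the interval, define

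$$
da=-(\nabla+\kappa|\nabla|)\,a\,dt+\sigma\,dW,\qquad b=a+\kappa Ua .
$$

At negative times put $a=b=0$. The identity in (14) then holds, and $Ua$ has the same law as $a$.

The $k$th Fourier mode of $a$ has variance at most $\sigma^2/(d_k^2+2\kappa d_k)$. By (3), every $a_i$ has variance at most $s^2:=C\sigma^2\kappa^{-1}\log n$. Every coordinate of the drift has variance at most $(1+\kappa)^2\sigma^2$. After enlarging $C$, increments of $a_i$ over a time $h\le1$ therefore have variance at most $s^2h$.

Consider a continuous centered Gaussian process with these two variance bounds on a unit interval. By Dudley's bound and the Borell–TIS inequality [14], its modulus exceeds $u$ somewhere with probability at most $Ce^{-cu^2/s^2}$. Take $u=B/(1+\Lambda)$, and sum over unit intervals and over the coordinates of $a$ and $Ua$. Outside the resulting event both bounds in (14) hold. Since $m\ge n$, its probability is at most (13). ∎

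**Lemma 2.** *Suppose that Assumption 1 and (12) hold. If the noise is tame and $Y\le1$ on $[t_0-T,t_0]$, then $Y(t_0)\le1-\eta/4$.*

*Proof.* The argument is pathwise. Translate the interval to $[0,T]$. The hypotheses are invariant under shifts of the index, and $y_{i+n}=-y_i$. It is therefore enough to bound $y_m(T)$ from above. Put $\epsilon=(\gamma^{-1}-1)_+$. By the choice of $c_0$, both $B$ and $m\epsilon$ are at most $\eta/50$.

*Step 1: negative feedback keeps averages small.* Multiply the $i$th equation of (1) by $\gamma^i$ and sum. Using (14),

$$
\frac d{dt}\sum_{i=1}^n\gamma^i(x_i-a_i)=(1+\gamma^n)y_0+\sum_{i=1}^n\gamma^i(b_i-b_{i-1}).
$$

Summation by parts bounds the last sum in modulus by $2B(1+\gamma^n)$. Moreover, $\gamma^i\le1+\gamma^n$, $|x_i|\le\Lambda$ and $|a_i|\le\Lambda$. Hence

$$
\int_s^ty_0\le4\Lambda n+2B(t-s),\qquad0\le s<t\le T .
$$

Define $v_0=\max\{y_0,1-\eta\}+B$ on $[0,T]$. Set $v_0=1-\eta+B$ outside $[-1,T+1]$, and interpolate linearly in between. For $|y|\le1$ we have $\max\{y,1-\eta\}\le1-\eta/2+\eta y/2$. It follows that, for all real $s<t$,

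$$
\int_s^t(v_0-M)\le G,\qquad\text{where }M=1-\eta/2+2B\text{ and }G=3\Lambda\eta n .
$$

*Step 2: a barrier driven by the same noise.* Let $\hat\Psi_i$ be the $C^1$ extension of $\Psi_i|_J$ that is affine on each side of $J$. Put $\psi_i(v)=\hat\Psi_i(v+i\epsilon)$ for $1\le i\le m$. This sequence is $\mu$-curved on $[1-3\eta/2,1+\eta]$.

Extend $a_i,b_i$ from $[0,T]$ so that they vanish outside $[-1,T+1]$, again by linear interpolation. Starting from rest, solve

$$
\frac d{dt}\big[\psi_i(v_i+b_i)-a_i\big]=v_{i-1}-v_i,\qquad i=1,\dots,m .
$$

The solution satisfies (4) with $f_i=\psi_i(v_i+b_i)-\psi_i(v_i)-a_i$. Since $|\psi_i'-1|\le\kappa$, the bounds in (14) give

$$
|f_i|\le F:=2\kappa B=2c_0\mu\eta^2/\log^2m .
$$

The choice of $C_0$ and $c_0$ makes both $2\sqrt{G/(\mu m)}$ and $\delta$ at most $\eta/50$. Theorem 1 therefore applies. It shows that the signals $\bar y_i=v_i+b_i+i\epsilon$ take values in $J$, and that

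$$
\bar y_m\le1-\frac\eta2+\frac{6\eta}{50}\le1-\frac{3\eta}8. \tag{15}
$$

On $[0,T]$ we have $\bar y_0\ge y_0$, and $\bar x_i=\Psi_i(\bar y_i)$ satisfies

$$
d\bar x_i=(\bar y_{i-1}+\epsilon-\bar y_i)\,dt+\sigma\,dW_i .
$$

*Step 3: comparison with the barrier.* Let $e_i=(x_i-\bar x_i)_+$ and $g_i=(y_i-\bar y_i)_+$, so that $g_0=0$. Since $y_{i-1}\le1$ and $\bar y_{i-1}\ge0$, we have

$$
\gamma^{-1}y_{i-1}-\epsilon-\bar y_{i-1}\le g_{i-1}
$$

both for $\gamma<1$ and for $\gamma\ge1$. The noise cancels in $x_i-\bar x_i$, and so $\dot e_i\le g_{i-1}-g_i$ almost everywhere.

If $e_i>0$, then $\bar y_i<y_i\le1$ and both values lie in $J$. Thus $\Lambda^{-1}g_i\le e_i\le\Lambda g_i\le2\Lambda\eta$ at all times in $[0,T]$. The function $V=\sum_{i=1}^m2^{-i}e_i$ therefore satisfies

$$
\dot V\le-\frac12\sum_{i=1}^m2^{-i}g_i\le-\frac V{2\Lambda}.
$$

Consequently $g_m(T)\le2^{m+1}\Lambda^2\eta\,e^{-T/(2\Lambda)}\le\eta/8$. Together with (15), this gives $y_m(T)\le1-\eta/4$. ∎

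*Proof of Theorem 2.* The solution is bounded, and hence exists, as long as $Y\le1$. Suppose that the noise is tame on $(-\infty,H]$ and that $Y$ first reaches $1$ at a time $t_0\le H$. Lemma 2 gives $Y(t_0)<1$, a contradiction. Lemma 1 completes the proof. ∎

A steady-state result requires curvature at all large levels. The following class of S-shaped rate laws provides it.

**Assumption 2.** Each $\Psi_i$ is a $C^2$ diffeomorphism of $\mathbb R$ with $\Psi_i'(0)=1$. There are constants $K\ge1$, $q>0$ and $0\le\theta<(1+q)/2$, and a sign $\varsigma\in\{-1,1\}$, such that for all $i$ and all $y\ne0$,

$$
\frac1K\le\frac{\Psi_i'(y)}{(1+|y|)^{q-1}}\le K,\qquad\frac1K\le\frac{\varsigma\,\Psi_i''(y)}{y\,(1+|y|)^{q-3-\theta}}\le K .
$$

The stages need not be identical, and the rate laws need not be odd. The case $q\ne1$, $\theta=0$ describes rate laws that grow like $|x|^{1/q}$. The case $q=1$, $0<\theta<1$ describes asymptotically linear ones.

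**Theorem 3.** *Suppose that Assumption 2 holds. Put $\ell=\log(n/\sigma)$ and $\omega=\max\{1,\,4q/(1+q-2\theta)\}$. The constants below depend only on $K,q,\theta$.*

*(i) If $\gamma\ge1$, or if $\theta=0$ and $\gamma^{-1}\le1+c\sigma/n$, then the solution exists for all time and*

$$
\sup_{t\ge0}\mathbf E\max_ix_i(t)^2\le C\sigma\ell^{3\omega},\qquad\text{so that}\qquad\rho\le C\sigma n\,\ell^{3\omega}.
$$

*(ii) If $\gamma=1$, then*

$$
c\,\ell^{-C}\min\{\sigma^2n^2,\sigma n\}\ \le\ \rho\ \le\ C\ell^{C}\min\{\sigma^2n^2,\sigma n\}.
$$

*Proof.* Write $N=n/\sigma\ge2$ and $N_L=N(1+L)$.

*Step 1: every level is curved.* Assumption 2 is invariant under $\Psi\mapsto-\Psi(-\,\cdot)$, so it holds for all $i\in\mathbb Z$. For $L\ge\sqrt\sigma$, apply (2) with $\tau=\max\{1,L\}^{q-1}$. Then $\tilde\Psi_i(1)\le C$, and on $[1/2,3/2]$,

$$
\tilde\Psi_i'\asymp1,\qquad|\tilde\Psi_i'-1|\le C\min\{L^2,1\},\qquad\varsigma\tilde\Psi_i''\asymp\mu_L:=\frac{L^2}{(1+L)^{2+\theta}}\le1 .
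$$

Assumption 1 therefore holds with $\mu=c\mu_L$, with $\kappa=C\min\{L^2,1\}$, and with $\Lambda,\eta$ independent of $L$. Condition (12) also holds, because either $\gamma\ge1$, or $\theta=0$ and $\mu_L\ge\sigma/4$.

The numbers $m$, $\tau$ and $1/\tau$ are at most $N_L^C$. The exponent in (13) has magnitude at least

$$
\frac{c\,\chi(L)}{\sigma^2\log^5N_L},\qquad\text{where}\quad\chi(L)=\begin{cases}L^4,&L\le1,\\ L^{1+q-2\theta},&L\ge1.\end{cases}
$$

Letting $L\to\infty$ in Theorem 2 shows that the solution does not explode.

*Step 2: descent through the levels.* Fix $t$ and $L\ge\sqrt\sigma$, and let $L_j=L(1-\eta/4)^{-j}$. Let $T_j$ be the duration in Lemma 2 at level $L_j$, measured in the original time. Put $S_0=0$ and $S_j=T_1+\dots+T_j$. Then $S_j\le N_{L_j}^C$.

Suppose that, for every $j\ge1$, the noise is tame for level $L_j$ on $[t-S_j,t]$. If $Y\le L_j$ on $[t-S_j,t]$, then Lemma 2 gives $Y\le L_{j-1}$ on $[t-S_{j-1},t]$. The premise holds for large $j$, because $Y$ is bounded on $(-\infty,t]$. Downward induction gives $Y(t)\le L$. By Lemma 1,

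$$
\mathbf P\{Y(t)>L\}\le\sum_{j\ge1}N_{L_j}^C\exp\Big(-\frac{c\,\chi(L_j)}{\sigma^2\log^5N_{L_j}}\Big). \tag{16}
$$

Define $L_*$ by $\chi(L_*)=C_1\sigma^2\ell^6$, where $C_1$ is large. Then $L_*\ge\sqrt\sigma$. For $u\ge1$ we have

$$
\chi(uL_*)\ge u^c\chi(L_*),\qquad\log N_{uL_*}\le C(\ell+\log C_1+\log u).
$$

Hence $\chi(L)/(\sigma^2\log^6N_L)\to\infty$ as $C_1\to\infty$, uniformly in $n$, $\sigma$ and $L\ge L_*$. At most $C\ell$ of the $L_j$ are smaller than one, and the others grow geometrically. For any fixed $R$, we can therefore choose $C_1$ so that (16) gives $\mathbf P\{Y(t)>L\}\le N_L^{-R}$ for all $t$ and all $L\ge L_*$.

Integrating this tail, we can arrange for any fixed $R'$ that

$$
\sup_t\mathbf E\big[(1+Y(t))^{4+2q}\,;\,Y(t)>L_*\big]\le N^{-R'}. \tag{17}
$$

Since $|x_i|\le CY(1+Y)^{q-1}$, we obtain

$$
\mathbf E\max_ix_i^2\le CL_*^2(1+L_*)^{2q-2}+CN^{-R'}.
$$

If $L_*\le1$, the first term is at most $C\sigma\ell^3$. If $L_*>1$, then $\sigma\ell^3\ge c$, and the first term is at most $C(\sigma\ell^3)^\omega\le C\sigma\ell^{3\omega}$. This proves (i). The same two cases show that $L_*^2\le C\sigma\ell^C$.

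*Step 3: comparison with the linear law.* Let $\gamma=1$, so that $dx=-\nabla y\,dt+\sigma\,dW$. Let $\langle\cdot\rangle$ denote the limit of time-averaged expectations along a sequence of horizons that realizes $\rho$. The second moments of $x$ and $y$ are bounded in time, so the limits below exist along a subsequence. Itô's formula for the Fourier coefficients gives

$$
\sigma^2=2\,\mathbf{Re}\big(\lambda_k\langle\hat y_k\overline{\hat x_k}\rangle\big). \tag{18}
$$

Substitute $y=x+\zeta$, divide by $d_k^2$ and sum over $k$. By (3) and the Cauchy–Schwarz inequality,

$$
\Big|\rho-\frac{\sigma^2n^2}4\Big|\le n\sqrt{\rho\,\langle\|\zeta\|^2\rangle}.
$$

Assumption 2 implies $|\zeta_i|\le Cy_i^2|x_i|$. Indeed, for $|y_i|\le1$ we have $|\zeta_i|\le C|y_i|^3$ and $|x_i|\asymp|y_i|$. For $|y_i|\ge1$ we have $|\zeta_i|\le|x_i|+|y_i|$ and $|x_i|\ge c$.

With $R'$ large, (17) now gives $\langle\|\zeta\|^2\rangle\le CL_*^4\rho+N^{-20}$. Using $\sqrt\rho\le1+\rho$, we arrive at

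$$
\Big|\rho-\frac{\sigma^2n^2}4\Big|\le\Gamma\rho+\frac{\sigma^2n^2}8,\qquad\Gamma=C\sigma n\,\ell^C .
$$

Thus $\rho\ge\sigma^2n^2/(8+8\Gamma)$, which gives the lower bound in (ii). If $\Gamma\le1/2$, then $\rho\le\sigma^2n^2$. If $\Gamma>1/2$, then $\sigma n\le C\ell^C\sigma^2n^2$. In either case, combining with (i) gives the upper bound. ∎

The logarithmic factors cannot be removed altogether.

**Theorem 4.** *If $\gamma=1$ and $|\varphi_i(x)|\le K|x|$ for all $i$ and $x$, then*

$$
\rho\ge\frac{\sigma^2\,n\log(2n+1)}{4\pi K}.
$$

*Proof.* The drift grows at most linearly, so all moments are finite at finite times. Assume that $\rho<\infty$. Then $\mathbf E\|x(T)\|^2$ is bounded along some sequence $T\to\infty$. Along a subsequence, (18) holds and $\langle\|x\|^2\rangle\le\rho$. Therefore

$$
\sum_k\frac{\sigma^2}{2d_k}\le\sum_k\sqrt{\langle|\hat y_k|^2\rangle\langle|\hat x_k|^2\rangle}\le\sqrt{\langle\|y\|^2\rangle\langle\|x\|^2\rangle}\le K\rho .
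$$

The result follows from (3). ∎

Many biochemical rate laws are not S-shaped. When $\varphi''(0)\neq0$, the leading curvature cancels between consecutive laps. What remains is described by

$$
\Theta(y)=\Psi'(y)+\Psi'(-y).
$$

A small perturbation of a steady flux $y$ crosses one stage in mean time $\Psi'(y)$, so $n\Theta(y)$ is its round-trip time over two laps.

**Corollary 1.** *Let all stages have the same rate law $\varphi$, analytic near $0$, with $\varphi'(0)>0$. Suppose that $\Theta$ is not constant near $0$, and let $2k$ be the order of vanishing of $\Theta-\Theta(0)$. Put*

$$
\nu=\begin{cases}4,&k=1,\ \varphi''(0)=0,\\5,&k=1,\ \varphi''(0)\ne0,\\12k+1,&k\ge2.\end{cases}
$$

*There are constants $c,C$, depending only on $\varphi$, with the following property. If $H\ge1$, $\gamma^{-1}\le1+\sigma^2/n$ and $\sigma^2\log^6(nH/\sigma)\le c$, then with probability at least $1-\sigma/(nH)$,*

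$$
\max_i\sup_{t\le H}|x_i(t)|\le C\big(\sigma^2\log^6(nH/\sigma)\big)^{1/\nu}.
$$

*Proof.* Apply (2) with $\tau=\Psi'(0)$ and a small $L$. Let $\Phi_e$ and $\Phi_o$ be the even and odd parts of $\Psi''/\tau$. The unfolded chain consists of alternating runs of $n$ stages of two types, with

$$
\tilde\Psi_\pm''(y)=L\Phi_o(Ly)\pm L\Phi_e(Ly).
$$

Since $\Theta'=2\tau\Phi_o$, the function $\Phi_o$ vanishes to order $2k-1$. We assume that its leading coefficient is positive. The other case is symmetric.

Take $\Lambda=2$ and $\mu=cL^{2k}$. Let $\eta$ be a small constant if $k=1$, and let $\eta=L^{2k}$ if $k\ge2$. We check condition (b) of Definition 2, with a constant in $\mu$ that does not depend on $\eta$.

If $\Phi_e$ vanishes identically or to higher order than $\Phi_o$, then both types satisfy $\tilde\Psi_\pm''\ge cL^{2k}$ on $J$, and (b) is immediate.

Otherwise, for small $L$ the two types have opposite signs on $J$. Their magnitudes lie in $[A/2,A]$ for some $A$ with $cL^{2k-1}\le A\le CL$. The oscillation of $L\Phi_e(L\,\cdot)$ on $J$ is $\mathcal O(L^{2k+1})$. For $k=1$ this holds because $\Phi_e$ is even, and for $k\ge2$ it holds by the choice of $\eta$. Hence

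$$
\min_J\tilde\Psi_+''+\min_J\tilde\Psi_-''\ge cL^{2k}.
$$

For a block of length $r\ge2n$, the final segment of length $2n\lfloor r/(2n)\rfloor\ge r/2$ contains equally many stages of each type, and so it satisfies (b).

For $r<2n$, put $r'=\min\{r,n\}\ge r/2$. The last $r'$ indices meet at most two runs. If at least $r'/4$ of them belong to the final run, take those as $S$. Otherwise take all $r'$ of them. In both cases the relevant sum in (b) has the required sign and magnitude at least $Ar'/8\ge\mu r$.

Condition (a) holds because $|\tilde\Psi_\pm''|\le CL$ and $\eta$ is small. The rest of Assumption 1 holds with $\kappa=CL$, and with $\kappa=CL^2$ if $\varphi''(0)=0$. Since $\tilde\sigma^2\asymp\sigma^2/L^2$, the exponent in (13) has magnitude at least $cL^\nu/(\sigma^2\log^5(n/L))$.

Now choose $L^\nu=C_1\sigma^2\log^6(nH/\sigma)$ with $C_1$ large. This $L$ is small by hypothesis, and (12) holds because $\mu\eta^2\ge cL^\nu$. Theorem 2 gives $Y<L$ on $[0,H]$ with the stated probability. On that event $|x_i|\le CL$. ∎

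## V. Examples

*A cubic correction.* The rate law $\varphi(x)=x+x^3$ satisfies Assumption 2 with $q=1/3$ and $\theta=0$. Theorem 3 gives

$$
\rho\le C\sigma n\log^3(n/\sigma)\qquad\text{whenever }\gamma^{-1}\le1+c\sigma/n .
$$

For fixed $\sigma$ and $\beta$ and for large $n$, this covers the regimes $\gamma=\cos(\beta/n)$ and $\gamma=\cosh(\beta/n)$ studied in [1]. The secant condition permits only $\gamma^{-1}\le1+\mathcal O(n^{-2})$. The bound therefore also covers gains at which the linearized network is unstable.

*An almost linear rate law.* For $\varepsilon\ge0$, define $\Psi$ by $\Psi(0)=0$ and

$$
\Psi'(y)=1+\varepsilon\big(1-(1+y^2)^{-1/4}\big).
$$

The slope of $\varphi$ lies in $[1/(1+\varepsilon),1]$ everywhere. Let $\sigma=\gamma=1$. For $\varepsilon=0$ we have $\rho=n^2/4$. For every $\varepsilon>0$, Assumption 2 holds with $q=1$ and $\theta=1/2$, and Theorems 3 and 4 give

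$$
\frac{n\log(2n+1)}{4\pi}\le\rho\le C_\varepsilon\,n\log^{12}n .
$$

An arbitrarily small uniform change of slope thus lowers the growth exponent from two to one.

*Michaelis–Menten kinetics.* Consider the flux $V_{\max}X/(K_M+X)$ in deviation variables around a positive operating point. Its inverse has positive second and third derivatives, so Corollary 1 applies with $\nu=5$. The values of the rate law far from the operating point play no role.

Take $\gamma=1$, $n=\lceil\sigma^{-2}\rceil$ and $H=n^3$, with $\sigma$ small. The linearized network relaxes in time of order $n^2$ to a variance of order one at each stage. In the nonlinear network, with high probability, every $x_i^2$ stays below $C\sigma^{4/5}\log^{12/5}(1/\sigma)$ on all of $[0,H]$.

## VI. Conclusion

For S-shaped cyclic pathways satisfying Assumption 2, the total variance at unit gain is $\min\{\sigma^2n^2,\sigma n\}$ up to logarithmic factors. The quadratic law of the linear theory is the short-loop branch of this formula. In longer loops, curvature limits the accumulation of noise to a polylogarithmic amount per stage. For sector-bounded rate laws at unit gain, at least one logarithm must remain.

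Several questions are left open. The powers of the logarithm in our upper and lower bounds do not match. For general analytic rate laws we have proved only a finite-horizon upper bound at weak noise, and we do not claim that its exponent is sharp. Loops with constant round-trip time, and loops whose production and decay follow different nonlinear laws, are not covered.
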